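\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\etae}{\eta_{\mathrm{e}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Noise Injection as Pruning:\\ How Much Noise Moves the Interpolation Threshold?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a random feature model on $\ell$ noisy copies of each of $n$ samples moves its interpolation threshold from $n$ to $n\ell$ features. We ask how much noise this takes. For the sign activation and other quantized activations, the threshold sweeps through the whole interval at noise amplitudes of order $1/n$, where a typical copy changes only a bounded number of neurons. Gaussian equivalence fails at this scale, and the noise acts as a sparse parity-check code on the weights. We compute the threshold exactly and show that it has a corner as a function of the noise level when $\ell$ is large. We also find the limits of the training and generalization errors. The noisy model generalizes like a noiseless model of a smaller, explicit width, and at one critical noise level it falls to chance. The proofs combine a rank formula for sparse block matrices with a transport argument that decouples the code from the data. They use no equivalence conjecture and also cover dropout.
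\end{abstract}

\section{Introduction}
Noise added to the training inputs is usually understood as a smooth penalty on the learned function \cite{bishop}. Dhifallah and Lu \cite{DL} made this precise for the random feature model \cite{RR}, on the basis of a correlated Gaussian equivalence conjecture. Their first experiment, which uses the sign activation, shows a second effect. With $\ell$ noisy copies of each sample, the interpolation threshold and the accompanying peak of the test error move from one feature per sample to $\ell$. Their Gaussian model puts the threshold at $\ell$ for every positive noise level, whereas without noise it is at $1$. In this paper, we determine how it gets from one value to the other.

The data are $n$ inputs $a_i\in\R^p$ with labels
\begin{equation}\label{labels}
y_i=\epsilon_i\sign(a_i^\top\xi),
\end{equation}
where $\xi$ is a unit teacher vector and the random sign $\epsilon_i$ equals $-1$ with probability $\theta$. The student is $a\mapsto w^\top\sigma(F^\top a)$. The feature matrix $F=[f_1,\dots,f_k]\in\R^{p\times k}$ is random, and only $w\in\R^k$ is trained.

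\subsection{Learning Formulation}
Given perturbations $z_{ij}\in\R^p$ and an amplitude $\Delta\ge0$, the \emph{noisy formulation} of \cite{DL} is
\begin{equation}\label{noisy}
\widehat w=\argmin_{w\in\R^k}\ \frac1{2n\ell}\sum_{i=1}^n\sum_{j=1}^\ell\big(y_i-w^\top\sigma(F^\top[a_i+\Delta z_{ij}])\big)^2+\frac\lambda2\norm w^2 .
\end{equation}
For $\lambda=0$ we take the minimizer of least norm. The case $\Delta=0$ is the \emph{standard formulation}. We say that $w$ \emph{interpolates} if all $n\ell$ residuals in \eqref{noisy} vanish.

\subsection{Performance Measure}
The training error $\mathcal E_{\rm train}$ is the first term of \eqref{noisy} at $\widehat w$. The generalization error is
\[
\mathcal E_{\rm test}=\tfrac14\,\E\big[\big(y_{\rm new}-\sign(\widehat w^\top\sigma(F^\top a_{\rm new}))\big)^2\big],
\]
where the expectation is over a fresh, unperturbed sample from \eqref{labels}.

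\subsection{Contributions}
Let $\sigma$ be the sign function or another odd quantizer, and let $n,p,k$ grow proportionally with $k/n\to\eta$ and $n\Delta\to c$.
\begin{itemize}
\item[(C.1)] We prove that interpolation has a sharp threshold at
\begin{equation}\label{threshold}
\eta^\star(c)=\min_{u>0}\ u\exp\Big(\frac{1+\rho(cu)}{u}-1\Big),
\end{equation}
where $\rho$ is the expected rank of an explicit Poisson family of vectors in $\R^\ell$. This curve increases continuously from $1$ to $\ell$. It is smooth for $\ell=2$ and has a corner for all large $\ell$.
\item[(C.2)] We find the limiting training and generalization errors when $\lambda=O(1/n)$. Above the threshold, this includes the minimum-norm interpolator.
\item[(C.3)] We identify the regularization effect. Interpolation forces an explicit fraction of the weights to be exactly zero, and the test error is that of the standard formulation at a smaller width. For each $1<\eta<\ell$, there is exactly one value of $c$ at which the ridgeless limit of the test error is $1/2$.
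\end{itemize}

\subsection{Related Work}
The standard formulation is analyzed in \cite{MM,HL}. Its description as a kernel predictor plus a width-dependent fluctuation, which is visible in \eqref{variance} below, appears in \cite{jacot}. After \cite{DL}, Gaussian universality under augmentation was studied in \cite{HOA,MHA}, and the shift of the peak in linear models was examined in \cite{HOA,lin}. Morisset, Durmus and Hardy \cite{MDH} give deterministic equivalents for Lipschitz features when the loss is averaged over the augmentation. These analyses describe the augmentation by its first two moments. In our regime two moments are not enough, since the moment-matched Gaussian model has a different threshold. Widths sufficient for sign features to have full row rank are given in \cite{BRS}. Here a positive fraction of the rows are duplicates, so interpolation takes place without full row rank.

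The rank of sparse matrices with scalar entries is determined in \cite{BLS,CEGHR}. For $\ell=2$, our Lemma~\ref{lem:null} is the formula of Karp--Sipser type \cite{KS} contained in \cite{CEGHR}. For $\ell\ge3$, each sample contributes several dependent rows, as in a Tanner code \cite{tanner}, and we prove the corresponding formula. The proof borrows random pinning from \cite{CEGHR}, interpolation for codes from \cite{montanari}, and the adaptive path from \cite{BM}.

\subsection{Organization}
Section~\ref{sec:poisson} introduces the sparse model that replaces the Gaussian one. Section~\ref{sec:ass} lists the assumptions, Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:cases} treats special cases and dropout. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in Section~\ref{sec:app}.

\section{Poisson Equivalence and the Intuition Behind It}\label{sec:poisson}
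Let $A\in\R^{n\times p}$ have rows $a_i^\top$, and put $X=\sigma(AF)$. Write the $\ell$ activations of neuron $s$ on the copies of sample $i$ as $\bar X_{is}\mathbf 1+B_{is}$, where $\bar X_{is}$ is their average and $B_{is}\in\R^\ell$. The vectors $B_{is}$ form a matrix $B\in\R^{n\ell\times k}$ with $n$ \emph{block rows}. After multiplication by $2n$, the cost in \eqref{noisy} is
\begin{equation}\label{split}
\norm{y-\bar Xw}^2+w^\top Sw+n\lambda\norm w^2,\qquad S=B^\top B/\ell .
\end{equation}
Thus $w$ interpolates if and only if $\bar Xw=y$ and $Bw=0$.

Suppose that $\sigma$ is a step function with jumps of height $d_\zeta$ at the points $\zeta$ of a finite set $\mathcal Z$. Then $B_{is}\ne0$ only if a jump separates the copies, in which case we say that neuron $s$ \emph{splits} sample $i$. For a nonempty proper subset $J\subset\{1,\dots,\ell\}$, define
\[
\chi_J=\mathbf 1_J-\frac{|J|}{\ell}\mathbf 1,\qquad \omega_J=\int_\R\Phi(t)^{|J|}(1-\Phi(t))^{\ell-|J|}\,dt ,
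\]
where $\Phi$ is the standard normal distribution function and $\phi=\Phi'$. The rates of the possible splits are recorded by the measure
\begin{equation}\label{Pi}
\Pi=\sum_{\zeta\in\mathcal Z}\sum_J\phi(\zeta)\,\omega_J\,\delta_{d_\zeta\chi_J},\qquad \omega=\Pi(\R^\ell).
\end{equation}
In a \emph{Poisson block row}, each of the $k$ columns independently receives a Poisson process of \emph{marks} with intensity $(c/n)\Pi$, and its entry is the sum of its marks. We will show that $B$ can be treated as a stack of independent Poisson block rows, independent of $A$ and $F$.

Let $\rho(t)$ be the expected dimension of the span of a Poisson process with intensity $t\Pi$. It is a polynomial in finitely many exponentials of $t$, and $\rho'(t)$ is the expected $\Pi$-measure of the complement of the span. Hence $\rho$ is smooth, concave and strictly increasing, with $\rho(0)=0$, $\rho'(0)=\omega$ and $\rho(\infty)=\ell-1$. The limit of $\dim\ker B/n$ will be
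\begin{equation}\label{nu}
\nu(\eta)=\max_{u>0}\Big\{u\Big(1+\log\frac\eta u\Big)-\rho(cu)\Big\}.
\end{equation}
Rearranging shows that $\nu(\eta)-1$ has the same sign as $\eta-\eta^\star(c)$.

The following picture explains \eqref{nu} but is not used in the proofs. A sample split by a single neuron $s$ imposes $w_s=0$. A sample split in the same way by two neurons ties their weights, so zeros propagate. Call a column \emph{live} if its coordinate is nonzero for some vector in the kernel. If $un$ columns are live, one further column should be live when each of its marks lies in the span of the live marks of the same sample. This gives $u=\eta e^{-c\rho'(cu)}$, which is the stationarity condition in \eqref{nu}.

In the Gaussian formulation of \cite{DL}, each copy instead receives an independent dense Gaussian vector whenever $\Delta>0$. Almost surely, that model interpolates exactly when $k\ge n\ell$. The conjecture of \cite{DL} concerns fixed $\Delta$, so our results do not contradict it. They show that it cannot hold uniformly in the noise level.

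\section{Technical Assumptions}\label{sec:ass}
The following assumptions are in force throughout.
\begin{assumption}[Gaussian Data and Features]
The entries of the $a_i$, of the $z_{ij}$ and of $\sqrt pF$ are independent standard Gaussians. The signs $\epsilon_i$ are independent of these and of each other, and $0\le\theta<1/2$.
\end{assumption}
\begin{assumption}[Scaling]
The integer $\ell\ge2$ is fixed. As $p\to\infty$, we have $n/p\to\alpha>0$, $k/n\to\eta>0$, $n\Delta\to c\ge0$ and $n\lambda\to\lambda_0\ge0$, and all four limits are finite.
\end{assumption}
\begin{assumption}[Quantized Activation]\label{ass:act}
The function $\sigma$ is odd, bounded, nondecreasing and nonconstant, and it is integer-valued away from its jumps.
\end{assumption}
Up to scaling, Assumption~\ref{ass:act} covers the sign function, ternary units, and $\tanh$ rounded to a fixed precision. For $g\sim\mathcal N(0,1)$, put $\mu_1=\E[g\sigma(g)]>0$ and $\mu_2^2=\E[\sigma(g)^2]-\mu_1^2>0$.

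\section{Precise Analysis of the Small-Noise Regime}\label{sec:main}
We write ``w.h.p.'' for ``with probability tending to one.'' Limits of random quantities are in probability.

\subsection{The Interpolation Threshold}
\begin{theorem}[Threshold Characterization]\label{thm:threshold}
Let $\eta^\star$ and $\nu$ be given by \eqref{threshold} and \eqref{nu}.
\begin{itemize}
\item[(a)] If $\eta>\eta^\star(c)$, then w.h.p.\ every label vector in $\R^n$ can be interpolated.
\item[(b)] If $\eta<\eta^\star(c)$, then w.h.p.\ the labels \eqref{labels} cannot be interpolated.
\item[(c)] If \eqref{nu} has a unique maximizer $u^\star$, the fraction of live columns of $B$ tends to $u^\star/\eta$. Every interpolating $w$ vanishes on all other columns.
\end{itemize}
\end{theorem}
Since $\nu$ is convex in $\log\eta$, the maximizer is unique for all but countably many $\eta$.

\subsection{Training and Generalization Errors}
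For $x>0$, consider the following equation for the law of a random variable $G\in[0,1/x]$:
\begin{equation}\label{rde}
G\overset d=\Big(x+\sum_i\chi_i^\top\Big[\ell I+\sum_jG_{ij}\chi_{ij}\chi_{ij}^\top\Big]^{-1}\chi_i\Big)^{-1}.
\end{equation}
Here $\{\chi_i\}$ is a Poisson process of intensity $c\Pi$, each $\{\chi_{ij}\}_j$ is one of intensity $c\eta\Pi$, the $G_{ij}$ are copies of $G$, and all are independent. Lemma~\ref{lem:spec} shows that the solution is unique and that $\E G=\E[(\kappa+x)^{-1}]$ for a random variable $\kappa\ge0$, whose law is the limiting spectrum of $S$.

Put $\tau=\lambda_0/(\kappa+\lambda_0)$ if $\lambda_0>0$, and $\tau=1\{\kappa=0\}$ if $\lambda_0=0$. Define $z^\star>0$ and the \emph{effective width} $\etae$ by
\begin{equation}\label{eff}
\eta\,\E\Big[\frac{z^\star\tau}{1+z^\star\tau}\Big]=1,\qquad \frac1\etae=\eta\,\E\Big[\Big(\frac{z^\star\tau}{1+z^\star\tau}\Big)^2\Big].
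\end{equation}
Finally, let $q\in(0,1)$ be the root of $q+\mu_2^2q/(\mu_1^2(1-q))=\alpha$, and put
\[
\gamma=(1-2\theta)\sqrt{2/\pi},\qquad \beta^\star=\big(\mu_2^2+\mu_1^2(1-q)\big)^{-1}.
\]

\begin{theorem}[Error Characterization]\label{thm:error}
Suppose that $\lambda_0>0$ and $\eta>1$, or that $\lambda_0=0$ and $\eta>\eta^\star(c)$. Then \eqref{eff} has a unique solution, $\etae>1$, and
\begin{align*}
n\,\mathcal E_{\rm train}&\longrightarrow\frac{\lambda_0\beta^\star(1-\gamma^2q)}2\Big(z^\star-\frac1{\etae-1}\Big),\\
\mathcal E_{\rm test}&\longrightarrow\theta+\frac{1-2\theta}\pi\arccos\frac{\gamma q}{\sqrt v},
\end{align*}
where
\begin{equation}\label{variance}
v=\frac{q^2\,(1+\gamma^2(\alpha-2q))}{\alpha-q^2}+\frac{1-\gamma^2q}{\etae-1}.
\end{equation}
If $\lambda_0=0$, and in particular for the minimum-norm interpolator, then $\etae=\nu(\eta)$.
\end{theorem}

\subsection{Noise Regularization Effects}
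The noise enters the test error only through $\etae$, which leads to the following description.
\begin{theorem}[Pruning Effect]\label{thm:prune}
Let $c>0$.
\begin{itemize}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:error}, we have $\etae<\eta$. The test error has the same limit as that of the standard formulation with $\lambda=0$ and $k/n\to\etae$. It is strictly larger than that of the standard formulation at width $\eta$.
\item[(b)] For $\eta>1$, the limit $\lim_{\lambda_0\downarrow0}\lim_{p\to\infty}\mathcal E_{\rm test}$ equals $1/2$ if $\eta=\eta^\star(c)$, and is smaller otherwise.
\end{itemize}
\end{theorem}

\section{Special Cases}\label{sec:cases}
\subsection{Impact of the Noise Level}
\begin{proposition}[Shape of the Threshold]\label{prop:shape}
Fix $\sigma$.
\begin{itemize}
\item[(a)] The function $\eta^\star$ is an increasing bijection from $[0,\infty)$ onto $[1,\ell)$.
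\item[(b)] For $\ell=2$, it is smooth on $(0,\infty)$.
\item[(c)] For every sufficiently large $\ell$, it fails to be differentiable at some $c>0$. As $\ell\to\infty$, uniformly in $c>0$,
\[
\log\eta^\star(c)=(1-o(1))\min\{c\omega,\log\ell\}.
\]
\end{itemize}
\end{proposition}
For the sign activation and $\ell=2$, we have $\rho(t)=1-e^{-\sqrt2t/\pi}$, and \eqref{threshold} gives $\eta^\star(1)\approx1.43$ and $\eta^\star(5)\approx1.99$. The first experiment of \cite{DL} has $n=1000$ and $\Delta=0.5$, so $c=5$ corresponds to one hundredth of its noise amplitude. For large $\ell$, the sign activation has $\omega\sim2\sqrt{(\log\ell)/\pi}$. The threshold then grows exponentially in $n\Delta$ until $n\Delta\approx\frac12\sqrt{\pi\log\ell}$.

\subsection{The Dropout Formulation}
The dropout formulation, studied numerically in \cite{DL}, replaces the features in \eqref{noisy} by $\sigma(D_{ij}F^\top a_i)$. The matrices $D_{ij}$ are diagonal with independent entries, equal to $0$ with probability $\Delta$ and to $1$ otherwise. We again let $n\Delta\to c$.
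\begin{proposition}[Dropout]\label{prop:drop}
Theorems~\ref{thm:threshold}--\ref{thm:prune} hold for dropout with
\[
\Pi=\sum_{d\ne0}\sum_{j=1}^\ell\Pb(\sigma(g)=d)\,\delta_{d\chi_{\{j\}}}.
\]
In this case $\rho(t)=\ell x-x^\ell$, where $x=1-\exp(-t\,\Pb(\sigma(g)\ne0))$.
\end{proposition}

\section{Technical Details: Analysis of the Small-Noise Regime}\label{sec:proof}
The symbols $C,c_1,c_2$ denote positive constants independent of $p$, and $\norm\cdot$ is the Euclidean or operator norm. By rotation invariance, we may and do take $\xi$ uniform on the sphere and independent of everything else.

\subsection{Two Probabilistic Tools}
Call a matrix $V$ with $p$ columns and at most $Cp$ rows \emph{regular} if $\norm V\le C$ and all entries of $VV^\top-I$ are at most $C\sqrt{(\log p)/p}$ in absolute value. Both $F^\top$ and $A/\sqrt p$ are regular w.h.p. The next two lemmas follow from standard arguments, which are given in the appendix.

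\begin{lemma}[Quantized Gaussian Vectors]\label{lem:vec}
Let $V$ be regular, $g\sim\mathcal N(0,I_p)$ and $x=x(g)=\sigma(Vg)$. Let $\xi$ be a fixed unit vector.
\begin{itemize}
\item[(a)] $\E e^{w^\top x}\le e^{C\norm w^2}$ for all $w$.
\item[(b)] $\norm{\E xx^\top-\mu_1^2VV^\top-\mu_2^2I}\to0$. If $\norm{V\xi}_\infty\le C\sqrt{(\log p)/p}$, then also $\norm{\E[x\sign(\xi^\top g)]-\mu_1\sqrt{2/\pi}\,V\xi}\to0$.
\item[(c)] $\sup_{\norm M\le1}\Var(x^\top Mx)=o(p^2)$.
\item[(d)] If $g'$ is a $\varrho$-correlated copy of $g$, then $\E(w^\top[x(g)-x(g')])^2\le C\sqrt{1-\varrho}\,\norm w^2$.
\item[(e)] If $\norm w\le C$ and $\norm w_4\to0$, then $(\xi^\top g,w^\top x)$ is asymptotically centered Gaussian, with variances $1$ and $\mu_1^2\norm{V^\top w}^2+\mu_2^2\norm w^2$ and covariance $\mu_1w^\top V\xi$.
\end{itemize}
\end{lemma}
By (a) and \cite[Theorem 5.39 and Remark 5.40]{vershynin}, $\norm X\le C\sqrt n$ w.h.p. The lemma also applies to the labels. Indeed, given $A$ and the $\epsilon_i$, the vector $y$ has the law of $\sign(Ag)$ up to fixed signs.

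\begin{lemma}[Deterministic Equivalent]\label{lem:det}
Let $x_1,\dots,x_n$ be independent copies of a vector $x$ of dimension at most $Cn$. Assume that $\E(w^\top x)^4\le C\norm w^4$ for all $w$ and that $\sup_{\norm M\le1}\Var(x^\top Mx)=o(n^2)$. Let $\Sigma=\E xx^\top$, and let $C^{-1}I\preceq P\preceq CI$ be deterministic. Suppose that the constants $\varepsilon,b>0$ satisfy
\begin{equation}\label{bcond}
\varepsilon b+\tfrac1n\tr\big[b\Sigma(b\Sigma+P)^{-1}\big]\to1 .
\end{equation}
Then $E=(\frac1{\varepsilon n}\sum_ix_ix_i^\top+P)^{-1}-(b\Sigma+P)^{-1}$ satisfies $w^\top Ew'\to0$ and $\frac1n\tr(ME)\to0$ for all deterministic $w,w',M$ of bounded norm.
\end{lemma}

\subsection{Establishing the Poisson Equivalence}
\begin{lemma}[Poisson Approximation]\label{lem:poi}
\emph{(a)} $\Pb(B_{is}\ne0)\le C\Delta$, and $\norm{\bar X-X}\le C\log n$ w.h.p. \emph{(b)} The matrix $B$ can be coupled with $n$ independent Poisson block rows so that the expected number of differing block rows is $o(n)$.
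\end{lemma}
\begin{proof}
(a) Consider the event that some copy of $a_i$ changes the value of neuron $s$. Given $f_s$, these events are independent over $i$ and have probability at most $C\Delta$. The same holds over $s$ given the vectors $a_i,z_{i1},\dots,z_{i\ell}$, provided their Gram matrix is $p(I+o(1))$, which w.h.p.\ is the case for all $i$. By a binomial tail bound, w.h.p.\ every row and column of $\bar X-X$ has at most $\log n$ nonzero entries. The entries are bounded, so the norm bound follows.

(b) For $c=0$ this follows from (a), so let $c>0$. Condition on a regular $F^\top$, which makes the block rows independent and identically distributed. Put $g_s=f_s^\top a_1$ and $v_s=(f_s^\top z_{1j})_{j\le\ell}$. Given $v_s$, the set of $g_s$ with $B_{1s}\ne0$ has measure at most $C\Delta\norm{v_s}$. When $\Delta\norm{v_s}$ is small, this set consists of one interval for each pair $(\zeta,J)$. The interval lies near $\zeta$, has length $\Delta(\min_{j\in J}v_{sj}-\max_{j\notin J}v_{sj})_+$, and on it $B_{1s}=d_\zeta\chi_J$. For standard Gaussian $v_s$, its expected length is $\Delta\omega_J$.

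For a fixed number of distinct indices $s_1,\dots,s_d$, the covariance of the variables $g_{s_j},v_{s_j}$ tends to the identity uniformly. Dominated convergence therefore gives, uniformly in the indices and for all nonzero $\chi_1,\dots,\chi_d$,
\begin{equation}\label{moments}
\Delta^{-d}\,\Pb\big(B_{1s_j}=\chi_j\text{ for all }j\le d\mid F\big)\to\prod_{j\le d}\Pi(\{\chi_j\}).
\end{equation}
Let the $\chi_j$ be atoms of $\Pi$, and condition on the event in \eqref{moments}. By \eqref{moments} with $d+m$ indices, the $m$th factorial moment of the number of further nonzero entries tends to $(c\eta\omega)^m$. By the Bonferroni inequalities, there are no further nonzero entries with probability $e^{-c\eta\omega}+o(1)$. Thus each configuration of $d$ marks in distinct columns has $1+o(1)$ times its probability under the Poisson law. Summing over $d\le d_0$ and letting $d_0\to\infty$ proves convergence in total variation. Now couple the block rows one at a time.
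\end{proof}

The matrix $B$ is not independent of the data, because it is supported where $AF$ is very close to a jump. However, it carries little information, so a small change of the data removes the dependence.

\begin{lemma}[Decoupling]\label{lem:dec}
There is a pair $(A',F')$ with the law of $(A,F)$, independent of $B$ and constructed independently of $\xi$ and the $\epsilon_i$, such that $X'=\sigma(A'F')$ and $y_i'=\epsilon_i\sign((A'\xi)_i)$ satisfy
\[
n^{-1}\norm{F-F'}_F^2\to0,\qquad n^{-2}\norm{X-X'}_F^2\to0,\qquad n^{-1}\norm{y-y'}^2\to0 .
\]
\end{lemma}
\begin{proof}
Each $B_{is}$ takes boundedly many values and is nonzero with probability $O(1/n)$. So the Shannon entropy of $B$ is $O(n\log n)$. Given $B=B_0$, the law of $(A,\sqrt pF)$ has density at most $1/\Pb(B=B_0)$ with respect to the standard Gaussian measure. Talagrand's inequality \cite{talagrand} bounds the squared Wasserstein distance to that measure by twice the relative entropy, hence by $2\log(1/\Pb(B=B_0))$. Use an optimal coupling for each $B_0$. The resulting pair $(A',F')$ has the same conditional law for every $B_0$, and
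\[
\E\norm{A-A'}_F^2+p\,\E\norm{F-F'}_F^2\le Cn\log n .
\]
It follows that $\norm{AF-A'F'}_F^2=O_\Pb(n\log n)$ and $\norm{(A-A')\xi}^2=O_\Pb(\log n)$. An entry of $X$ or $y$ can change only if its argument lies within $n^{-1/4}$ of a jump or moves by more than $n^{-1/4}$. Each alternative concerns a vanishing fraction of the entries.
\end{proof}

\subsection{Asymptotic Analysis of the Sparse Matrix}
\begin{lemma}[Rank Formula]\label{lem:null}
$n^{-1}\dim\ker B\to\nu(\eta)$.
\end{lemma}
\begin{proof}
Put $r(u)=\rho(cu)$, let $\Psi(u)$ be the function maximized in \eqref{nu}, and let
\[
\widetilde\Psi(u)=\eta e^{-r'(u)}+ur'(u)-r(u).
\]
Since $\Psi(u)=\min_{h\in\R}\{\eta e^{-h}+hu\}-r(u)$, we have $\Psi\le\widetilde\Psi$. Concavity of $r$ gives $\widetilde\Psi(u)\le\Psi(\eta e^{-r'(u)})$. Hence $\sup_{u\ge0}\widetilde\Psi(u)=\nu(\eta)$.

For $t\in[0,1]$ and $0\le h\le h_0:=c\omega+1$, stack a Poisson$(tn)$ number of Poisson block rows. Then add $L\sim{\rm Poisson}(kh)$ \emph{pins}, each of which is an equation $w_s=0$ with $s$ uniformly random. Let $nN(t,h)$ be the dimension of the kernel and $nU(t,h)$ the number of live columns. The means $\bar N$ and $\bar U$ are smooth in $(t,h)$. One block row or pin changes $N$ by at most $\ell/n$, so the Poincar\'e inequality for Poisson processes gives $\Var N\le C/n$ on bounded ranges of $h$. In view of Lemma~\ref{lem:poi}(b), it suffices to prove that $\bar N(1,0)\to\nu(\eta)$.

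\emph{Step 1: Derivatives.} We claim that
\begin{equation}\label{HJ}
\bar N(0,h)=\frac kne^{-h},\qquad\partial_h\bar N=-\bar U,\qquad0\le\partial_t\bar N+\E\,r(U)\le\frac C{\sqrt{kh}} .
\end{equation}
The first identity counts unpinned columns. The second holds because a pin lowers the dimension exactly when its column is live.

Next, $-\partial_t\bar N$ is the expected rank of a new block row restricted to the current kernel. This rank is at most the dimension of the span of the marks at live columns, whose conditional mean is $r(U)$. The two are equal if the coordinates carrying these marks, listed with repetition, are linearly independent on the kernel. Suppose that there are $d$ marks in all, at independent uniform columns $s_1,\dots,s_d$. A dependence requires some $s_j$ that is live, but is no longer live once $s_1,\dots,s_{j-1}$ are pinned. The probability of this event is the difference between the expected live fractions with $L$ and with $L+j-1$ pins. It is at most $d_{\rm TV}(L,L+j-1)\le(j-1)/\sqrt{kh}$. Since $\E d^2\le C$, the claim follows.

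\emph{Step 2: Lower bound.} Fix $u\ge0$ and put $h(t)=(1-t)r'(u)$. By \eqref{HJ} and concavity,
\[
\frac d{dt}\bar N(t,h(t))\ge\E[r'(u)U-r(U)]\ge ur'(u)-r(u).
\]
Integration gives $\bar N(1,0)\ge\widetilde\Psi(u)-o(1)$.

\emph{Step 3: Concentration of $U$.} Fix $t$ and let the pins arrive as a Poisson process in $h$. Then $U$ is nonincreasing, and $nN$ drops by one at rate $nU$. For $\delta\le1$, the martingale increment $N(h)-N(h+\delta)-\int_h^{h+\delta}U$ therefore has variance at most $C/n$. So the average $\delta^{-1}\int_h^{h+\delta}U$ has standard deviation at most $C/(\delta\sqrt n)$. This average is at most $U(h)$, and its mean is at least $\bar U(h+\delta)$. Consequently
\[
\E|U-\bar U|=2\,\E(\bar U-U)_+\le2\big[\bar U(h)-\bar U(h+\delta)\big]+\frac C{\delta\sqrt n}.
\]
Taking $\delta=n^{-1/4}$ and integrating, we obtain, uniformly in $t$,
\begin{equation}\label{conc}
\int_0^{h_0}\E|U-\bar U|\,dh\le Cn^{-1/4}.
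\end{equation}

\emph{Step 4: Upper bound.} Now fix $0<\delta<1/2$. For $x\in[\delta,2\delta]$, solve $\dot h_x=-r'(\bar U(t,h_x))$ backward from $h_x(1)=x$. The solution stays in $[\delta,h_0]$. Write $u_t=\bar U(t,h_x(t))$. Along this path, \eqref{HJ} gives
\[
\frac d{dt}\bar N\le u_tr'(u_t)-r(u_t)+c\omega\,\E|U-\bar U|+\frac C{\sqrt{k\delta}} .
\]
Also $h_x(0)\ge\int_0^1r'(u_t)\,dt$, so Jensen's inequality gives $\bar N(0,h_x(0))\le\frac kn\int_0^1e^{-r'(u_t)}dt$. Therefore
\[
\bar N(1,x)\le\int_0^1\widetilde\Psi(u_t)\,dt+c\omega\int_0^1\E|U-\bar U|(t,h_x(t))\,dt+o(1).
\]
The first integral is at most $\nu(\eta)$. Since $r''\le0$ and $\partial_h\bar U\le0$, we have
\[
\partial_xh_x(t)=\exp\Big(\int_t^1r''(\bar U)\,\partial_h\bar U\,dt'\Big)\ge1 .
\]
By a change of variables and \eqref{conc}, the average over $x$ of the second integral is at most $Cn^{-1/4}/\delta$. Finally, $\bar N(1,0)\le\bar N(1,x)+2\delta k/n$. Let $p\to\infty$ and then $\delta\to0$.
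\end{proof}

The next proof uses the local resolvent method of \cite{BL} and L\"uck's determinant argument \cite{luck}.

\begin{lemma}[Limiting Spectrum]\label{lem:spec}
Equation \eqref{rde} has a unique solution. The empirical eigenvalue distribution of $S$ converges weakly to the law of a variable $\kappa$ with $\E[(\kappa+x)^{-1}]=\E G$ for all $x>0$. Moreover, $\Pb(\kappa=0)=\nu(\eta)/\eta$.
\end{lemma}
\begin{proof}
Replacing one block row moves the eigenvalue distribution function by $O(1/k)$. For the convergence we may thus use Poisson block rows, and $k^{-1}\tr(S+xI)^{-1}$ has variance $O(1/n)$. Tightness follows from $\E\tr S=O(n)$. It remains to compute the mean of
\[
[(S+xI)^{-1}]_{11}=\max_w\big\{2w_1-w^\top(S+xI)w\big\}.
\]
The first $d$ generations around column $1$ converge in law to a marked Galton--Watson tree. In this tree a column has child blocks with intensity $c\Pi$, and a block has child columns with intensity $c\eta\Pi$. Setting $w=0$ from generation $d$ onward lowers the maximum. Deleting all blocks outside the tree raises it. On the tree, the variables can be eliminated from the leaves upward by the identity
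\[
\min_{(w_j)}\Big\{\frac1\ell\Big\lVert\chi w_0+\sum_j\chi_jw_j\Big\rVert^2+\sum_j\frac{w_j^2}{G_j}\Big\}=w_0^2\,\chi^\top\Big[\ell I+\sum_jG_j\chi_j\chi_j^\top\Big]^{-1}\chi .
\]
The two bounds are therefore the iterates $G_d^-\le G_d^+$ of \eqref{rde}, started from $0$ and from $1/x$.

The derivative of the right side of \eqref{rde} in each $G_{ij}$ lies in $[0,C/x^2]$. Hence the iterates are monotone in $d$, they enclose every solution, and $\E(G_d^+-G_d^-)\to0$ for large $x$. The functions $\E G_d^\pm$ are Stieltjes transforms of probability measures on $[0,\infty)$. By Vitali's theorem their limits are analytic, so they agree for all $x>0$. This proves uniqueness and convergence.

The matrix $\ell^2S$ has integer entries, so the product of its nonzero eigenvalues is at least $1$. It thus has at most $\tr(\ell^2S)/\log(1/\delta)$ eigenvalues in $(0,\delta)$, for any $\delta<1$. The atom of $\kappa$ at zero therefore comes entirely from the kernel, and Lemma~\ref{lem:null} gives its mass.
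\end{proof}

\subsection{Analysis of the Interpolation Threshold}
Decoupling controls all but $o(n)$ singular values. Exact interpolation requires all of them, and we handle the remaining ones with neurons that split no sample. We write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$.

\begin{lemma}[Conditioning]\label{lem:cond}
Suppose that $\eta>\eta^\star(c)$ and $K=0$, or that $\eta>1$ and $K$ is a large enough constant. Then w.h.p.\ there is a subspace $\mathcal V\subset\R^k$ on which $w^\top Sw\le K\norm w^2$, and for which
\[
XP_{\mathcal V}X^\top\succeq C^{-1}nI,\qquad\bar XP_{\mathcal V}\bar X^\top\succeq C^{-1}nI .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Most directions.} Reserve the last $\lceil\delta k\rceil$ neurons, and let $S_1$ be the principal submatrix of $S$ on the others. Apply Lemma~\ref{lem:null} or Lemma~\ref{lem:spec} to $S_1$. For small $\delta>0$, w.h.p.\ we obtain a subspace $\mathcal V_1$ of dimension $\lceil(1+\delta)n\rceil$, supported on the unreserved neurons and chosen as a function of $S_1$, on which $w^\top Sw\le K\norm w^2$.

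Given $B$ and $F'$, the rows of $X'$ are independent, and their covariance is at least $\mu_2^2I/2$ by Lemma~\ref{lem:vec}(b). Project them onto $\mathcal V_1$ and whiten them. Lemma~\ref{lem:det}, with $\Sigma=I$ and scalar $P$, gives the Marchenko--Pastur law with aspect ratio $1+\delta$. So all but $o_\Pb(n)$ of the $n$ singular values of $X'P_{\mathcal V_1}$ exceed $2c_1\sqrt n$. By Lemma~\ref{lem:dec} and the Hoffman--Wielandt inequality, the eigenvectors of $XP_{\mathcal V_1}X^\top$ with eigenvalue below $c_1^2n$ span a space $\mathcal W$ of dimension $o_\Pb(n)$.

\emph{Step 2: Neurons that split nothing.} Let $f\sim\mathcal N(0,I_p/p)$, let $x=\sigma(Af)$, and let $\iota(f)$ indicate that $f$ splits no sample. We claim that, w.h.p.\ over the inputs and perturbations,
\begin{equation}\label{isolated}
\E_f[\iota(f)\,xx^\top]\succeq\tfrac12e^{-c\omega}\mu_2^2I .
\end{equation}
The reason is that $\iota$ is noise sensitive while $x$ is noise stable, in the sense of \cite{BKS}.

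Fix $\varrho\in(0,1)$, let $O_\varrho$ be the Ornstein--Uhlenbeck operator in $f$, and let $f'$ be a $\varrho^2$-correlated copy of $f$. For typical $(f,f')$, the pair $(f^\top a_i,f'^\top a_i)$ has a bounded density. As in the proof of Lemma~\ref{lem:poi}, sample $i$ is then split by each vector with probability $(\omega+o(1))\Delta$, and by both with probability $O(\Delta^2)$. The samples are independent, so $\E\,\iota(f)\to e^{-c\omega}$ and $\E[\iota(f)\iota(f')]\to e^{-2c\omega}$. Hence $\norm{O_\varrho\iota-e^{-c\omega}}_{L^2(f)}\to0$ in probability.

For a unit vector $d\in\R^n$, put $Q=(d^\top x)^2$. Parts (a) and (d) of Lemma~\ref{lem:vec} give $\norm Q_{L^2}\le C$ and $\norm{Q-O_\varrho Q}_{L^1}\le C(1-\varrho)^{1/4}$. Since $O_\varrho$ is self-adjoint,
\[
\E_f[\iota Q]\ge e^{-c\omega}\E_fQ-C\norm{O_\varrho\iota-e^{-c\omega}}_{L^2}-C(1-\varrho)^{1/4},
\]
uniformly in $d$. As $\E_fQ\ge\mu_2^2-o(1)$, choosing $\varrho$ close to $1$ proves \eqref{isolated}.

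\emph{Step 3: The remaining directions.} Let $\mathcal V_2$ be the coordinate subspace of the reserved neurons that split no sample. Then $\mathcal V_2\subset\ker B$, so the bound on $w^\top Sw$ holds on $\mathcal V=\mathcal V_1\oplus\mathcal V_2$. Condition on everything except the reserved neurons, which fixes $\mathcal W$. The reserved vectors $\iota(f_s)\sigma(Af_s)$ are independent and sub-Gaussian, and their number is much larger than $\dim\mathcal W$. By \eqref{isolated} and covariance estimation \cite[Remark 5.40]{vershynin}, w.h.p.\ $\norm{P_{\mathcal V_2}X^\top d}\ge c_2\sqrt n\norm d$ for all $d\in\mathcal W$.

For $d=d'+d''$ with $d'\in\mathcal W$ and $d''\perp\mathcal W$, we conclude that
\[
\frac{\norm{P_{\mathcal V}X^\top d}}{\sqrt n}\ge\max\big\{c_1\norm{d''},\ c_2\norm{d'}-C\norm{d''}\big\}.
\]
The right side is at least a constant times $\norm d$. Lemma~\ref{lem:poi}(a) transfers the bound to $\bar X$.
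\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) By Lemma~\ref{lem:cond} with $K=0$, the matrix $\bar X$ maps $\ker B$ onto $\R^n$.

(b) Let $P$ project onto the orthogonal complement of $\bar X(\ker B)$. It does not depend on $\xi$ or on the $\epsilon_i$, and its rank is at least $(1-\nu(\eta)-o_\Pb(1))n$. Parts (b) and (c) of Lemma~\ref{lem:vec}, applied to the labels, give $y^\top Py/n\ge(1-2/\pi)(1-\nu(\eta))-o_\Pb(1)$. Since $\nu(\eta)<1$, w.h.p.\ $y\notin\bar X(\ker B)$.

(c) Let $\Lambda$ be the live fraction. Delete $\lceil\delta n\rceil$ random columns. The dimension of the kernel falls by at most the number of live columns deleted, which is $\delta n\Lambda+o_\Pb(n)$. So $\Lambda\ge[\nu(\eta)-\nu(\eta-\delta)]/\delta-o_\Pb(1)$.

Conversely, adding the $j$th neuron raises the dimension exactly when it is live among the first $j$. By exchangeability, this has the same probability as the event that neuron $1$ is live among the first $j$. That probability is nondecreasing in $j$, so $\E\Lambda\le[\nu(\eta+\delta)-\nu(\eta)]/\delta+o(1)$. If the maximizer is unique, the envelope theorem gives $\nu'(\eta)=u^\star/\eta$. Letting $\delta\to0$ in the two bounds proves the claim.
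\end{proof}

\subsection{Analysis of the Training and Generalization Errors}
\begin{proof}[Proof of Theorem~\ref{thm:error}]
The function $z\mapsto\eta\E[z\tau/(1+z\tau)]$ increases strictly from $0$ to $\eta\Pb(\tau>0)$. This limit is $\eta$ if $\lambda_0>0$ and $\nu(\eta)$ if $\lambda_0=0$, so it exceeds $1$. Thus $z^\star$ exists and is unique, and $\etae>1$ because $z^\star\tau/(1+z^\star\tau)<1$. If $\lambda_0=0$, then $z^\star/(1+z^\star)=1/\nu(\eta)$, and so $\etae=\nu(\eta)$.

\emph{Step 1: Reduction to an independent penalty.} Put $T=n\lambda(S+n\lambda I)^{-1}$, or $T=P_{\ker B}$ if $\lambda=0$. By Lemmas~\ref{lem:null} and~\ref{lem:spec}, the eigenvalue distribution of $T$ converges to the law of $\tau$. Define
\[
R(Y,T,\varepsilon)=(YTY^\top+\varepsilon I)^{-1},\qquad H(Y,T,\varepsilon)=TY^\top R(Y,T,\varepsilon).
\]
With $R$ and $H$ evaluated at $(\bar X/\sqrt n,T,\lambda)$, minimizing \eqref{split} gives
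\begin{equation}\label{closed}
\widehat w=Hy/\sqrt n,\qquad2n\,\mathcal E_{\rm train}=n\lambda\big(y^\top Ry/n-\norm{\widehat w}^2\big).
\end{equation}
Take $\mathcal V$ from Lemma~\ref{lem:cond}, with $K=0$ if $\lambda_0=0$. In that case $T\succeq P_{\mathcal V}$. Otherwise, restricting the variational formula for $(S+n\lambda I)^{-1}$ to $\mathcal V$ gives $T\succeq\frac{n\lambda}{K+n\lambda}P_{\mathcal V}$. In both cases, w.h.p.\ $R$ exists and $\norm R,\norm H\le C$. The labels are conditionally sub-Gaussian, so each coordinate of $\widehat w$ has conditional fourth moment $O(n^{-2})$. Hence $\norm{\widehat w}_4\to0$.

By the resolvent identity, $R$ and $H$ are Lipschitz in their arguments for the norm $n^{-1/2}\norm\cdot_F$. The constant depends only on the operator norms of $Y,T,R$ at the two endpoints. Fix a small $\varepsilon>0$ and make the replacements
\[
(\bar X/\sqrt n,\,T,\,\lambda)\ \to\ (X/\sqrt n,\,T+\varepsilon I,\,\varepsilon)\ \to\ (X'/\sqrt n,\,T+\varepsilon I,\,\varepsilon),\qquad F\to F'.
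\]
By Lemmas~\ref{lem:poi}(a) and~\ref{lem:cond}, the first replacement changes $R$, $H$ and $FH$ by at most $C\varepsilon+o_\Pb(1)$, with $C$ independent of $\varepsilon$. By Lemma~\ref{lem:dec}, the others change them by $o_\Pb(1)$.

For any matrix $M$ that does not involve $\xi$ or the $\epsilon_i$, Lemma~\ref{lem:vec}(b) bounds the conditional mean of $\norm{My}^2$ by $C\norm M_F^2$. We apply this to the differences above, and finally replace $y$ by $y'$. The four quantities
\begin{equation}\label{four}
y^\top Ry/n,\qquad\xi^\top F\widehat w,\qquad\norm{\widehat w}^2,\qquad\norm{F\widehat w}^2
\end{equation}
then change by $O_\Pb(\varepsilon)+o_\Pb(1)$. We may thus compute them in the primed model, in which $T$ is independent of the data, and let $\varepsilon\to0$ afterward. We drop the primes in Steps 2 and 3.

\emph{Step 2: A scalar system.} For small $s=(s_0,s_1,s_2)$, put $P=(T+\varepsilon I)^{-1}+s_1I$ and
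\[
\mathcal L_p(s)=\min_w\Big\{\frac{\norm{y-Xw}^2}{\varepsilon n}+w^\top Pw+s_2\norm{Fw}^2-2s_0\xi^\top Fw\Big\}.
\]
This function is concave. Its value and gradient at $0$ are the quantities \eqref{four}, with a factor $-2$ on the second.

Let $m=m(z)=\eta\E[(\tau+\varepsilon)/(1+z(\tau+\varepsilon))]$, and consider the following equations in $(\beta,D,z)$:
\begin{equation}\label{system}
\frac1\beta=\frac\varepsilon m+\mu_2^2+\mu_1^2D,\qquad\frac1D=1+\alpha\mu_1^2\beta+\alpha s_2m,\qquad z=s_1+s_2D+\frac1m-\frac{\varepsilon\beta}{m^2}.
\end{equation}
At $(\varepsilon,s)=0$ they are solved by $(\beta^\star,1-q,z^\star)$. At this point $m=1/z^\star$, $\alpha\mu_1^2\beta D=q$ and $-m'/m^2=1/\etae$. The Jacobian determinant is, up to sign, $(\beta D)^{-2}(1-q^2/\alpha)(1-1/\etae)$. It is nonzero because $q<\min\{1,\alpha\}$. So \eqref{system} has a smooth solution for small $(\varepsilon,s)$.

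Put $b=\beta/m$ and $e=b\mu_1^2+s_2$. Then \eqref{system} gives $z=s_1+b\mu_2^2+eD$ and $D+\alpha eDm=1$. Apply Lemma~\ref{lem:det} to the $p$ rows of $\sqrt pF$, with $(\varepsilon,b,P)$ replaced by $(1/e,\,eD,\,P+b\mu_2^2I)$. The last identity is condition \eqref{bcond}. For $M=(eF^\top F+P+b\mu_2^2I)^{-1}$, we obtain
\begin{equation}\label{traces}
\tfrac1n\tr M\to m,\qquad\tfrac1n\tr(F^\top FM)\to Dm,\qquad\xi^\top FMF^\top\xi\to\alpha Dm .
\end{equation}
The second limit uses $eF^\top FM=I-(P+b\mu_2^2I)M$, and the third uses that $\xi$ is uniform.

Now condition on $(T,F,\xi)$. Apply Lemma~\ref{lem:det} to the rows of $[X,-y]$, with the positive definite penalty
\[
\begin{bmatrix}P+s_2F^\top F&-s_0F^\top\xi\\-s_0\xi^\top F&1\end{bmatrix}.
\]
The extra coordinate does not affect normalized traces. By Lemma~\ref{lem:vec}(b) and \eqref{traces}, condition \eqref{bcond} reads $\varepsilon b+bm(\mu_2^2+\mu_1^2D)=1$, which is the first equation in \eqref{system}. The last diagonal entry of the resolvent is $1/(1+\mathcal L_p(s))$. Taking the Schur complement in its deterministic equivalent, and using Lemma~\ref{lem:vec}(b) and \eqref{traces} again, we find
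\[
\mathcal L_p(s)\to\mathcal L(\varepsilon,s):=b-\alpha Dm\,(b\mu_1\gamma+s_0)^2 .
\]
By concavity, the gradients at $s=0$ converge as well.

\emph{Step 3: Evaluation.} Since $\mathcal L$ is smooth, we may set $\varepsilon=0$. Then $\mathcal L(0,0)=z^\star\beta^\star(1-\gamma^2q)$. The variables $\beta$ and $D$ depend on $s$ only through $s_2m$. Differentiating \eqref{system} at $s=0$ gives
\[
\partial_{s_1}\frac1m=\frac1{\etae-1},\qquad\partial_{s_2}\frac1m=\frac{1-q}{\etae-1},\qquad\partial_{s_2}\beta=-\mu_1^2\beta^2\,\partial_{s_2}D=\frac{mq^2}{\mu_1^2(\alpha-q^2)} .
\]
Also $\mathcal L=(\beta-\alpha\mu_1^2\gamma^2\beta^2D)/m$ when $s_0=0$. For the original problem, it follows that
\begin{gather*}
\mu_1\xi^\top F\widehat w\to\gamma q,\qquad\norm{\widehat w}^2\to\frac{\beta^\star(1-\gamma^2q)}{\etae-1},\\
\mu_1^2\norm{F\widehat w}^2\to\frac{q^2(1+\gamma^2(\alpha-2q))}{\alpha-q^2}+\mu_1^2(1-q)\,\frac{\beta^\star(1-\gamma^2q)}{\etae-1}.
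\end{gather*}
The training error follows from \eqref{closed}. By Lemma~\ref{lem:vec}(e), the teacher and student scores of a fresh input are asymptotically Gaussian, with variances $1$ and $v$ and covariance $\gamma q$. Their signs differ with limiting probability $\pi^{-1}\arccos(\gamma q/\sqrt v)$. Accounting for the label flip gives the test error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
(a) For $c>0$ we have $0<\nu(\eta)<\eta$, so $\tau$ is not constant. Jensen's inequality in \eqref{eff} then gives $\etae<\eta$. For $\Delta=0$, Theorem~\ref{thm:error} applies with $\kappa=0$, and the effective width equals the width. The limiting error is strictly decreasing in $\etae$, which proves (a).

(b) Put $x=\lambda_0z^\star$, so that $z^\star\tau/(1+z^\star\tau)=x/(\kappa+\lambda_0+x)$. As $\lambda_0\downarrow0$, $x$ decreases to some $x_0\ge0$. If $x_0>0$, then $1=\eta\E[x_0/(\kappa+x_0)]>\nu(\eta)$, and $1/\etae\to\eta\E[x_0^2/(\kappa+x_0)^2]<1$. If $x_0=0$, only the atom at zero contributes to \eqref{eff} in the limit. Then $x/(\lambda_0+x)\to1/\nu(\eta)$ and $\etae\to\nu(\eta)$. So $\etae\to1$ exactly when $\nu(\eta)=1$, and by \eqref{variance} this is exactly when the error tends to $1/2$.
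\end{proof}

\subsection{Analysis of the Special Cases}
\begin{proof}[Proof of Proposition~\ref{prop:shape}]
Put $\psi(t)=1+\rho(t)-t\rho'(t)\in[1,\ell]$. Every minimizer in \eqref{threshold} satisfies $u=\psi(cu)$. Equivalently, $t=cu$ satisfies $c=t/\psi(t)$.

(a) The minimum can be restricted to $[1,\ell]$, so $\eta^\star$ is continuous and strictly increasing. Its limits at $0$ and $\infty$ are obtained by replacing $\rho$ with $0$ and with $\ell-1$.

(b) Here $\rho(t)=1-e^{-x}$ with $x=\omega t$, and $\psi-t\psi'=2-(1+x+x^2)e^{-x}\ge2-3/e>0$. So $t/\psi(t)$ has a smooth inverse, and the minimizer is unique and smooth in $c$.

(c) Let $\mathcal W\subset\R^\ell$ contain $\mathbf 1$ and have codimension at least $\delta\ell$. On $\mathcal W$, at least $\delta\ell$ coordinates are determined by the others. So a vector of independent Bernoulli$(\Phi(t))$ entries lies in $\mathcal W$ with probability at most $\Phi(|t|)^{\delta\ell}$, as in \cite{odlyzko}. Hence
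\[
\sum_{J:\,\chi_J\in\mathcal W}\omega_J\le\int_\R\min\big\{\Phi(|t|)^{\delta\ell},\ \ell(1-\Phi(|t|))\big\}\,dt=o(\sqrt{\log\ell}).
\]
Indeed, the integrand is at most $1$, it tends to zero uniformly on $|t|\le(1-\delta')\sqrt{2\log\ell}$ for each $\delta'>0$, and its integral over $|t|\ge\sqrt{2\log\ell}$ tends to zero. On the other hand, $\sum_J\omega_J$ is the expected range of $\ell$ standard Gaussians, which is asymptotic to $2\sqrt{2\log\ell}$. Each new mark therefore enlarges the span with probability $1-o(1)$, as long as the dimension is below $(1-\delta)\ell-1$. Thus
\begin{equation}\label{large}
\rho(x\ell/\omega)/\ell\to\min\{x,1\}\qquad\text{for each }x>0 .
\end{equation}

The choices $u=1$ and $u=\ell$ give $\log\eta^\star\le\min\{c\omega,\log\ell\}$. For the reverse bound, monotonicity lets us assume $c\omega\le\log\ell$. If $c\omega u\le\ell/2$, then $\rho(cu)/u\ge(1-o(1))c\omega$ by \eqref{large} and concavity, while $\log u-1+1/u\ge0$. Otherwise $\log u-1\ge(1-o(1))\log\ell$. This proves the asymptotic formula.

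By concavity, the derivatives in \eqref{large} converge for $x\ne1$. So $\psi(x\ell/\omega)/\ell$ tends to $0$ at $x=1/2$ and to $1$ at $x=2$. For large $\ell$, the function $t/\psi(t)$ is therefore not increasing. Now
\[
\log(c\,\eta^\star(c))=\min_{t>0}\big\{\log t-1+c\,(1+\rho(t))/t\big\}
\]
is a minimum of affine functions of $c$ with distinct slopes. If it were differentiable everywhere, the minimizer $t_c\in[c,c\ell]$ would be unique, and hence continuous in $c$. Since $t_c/\psi(t_c)=c$, it would be an increasing bijection of $(0,\infty)$ with inverse $t/\psi(t)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drop}]
The form of the perturbation was used only in Lemma~\ref{lem:poi}(a), in \eqref{moments} and in \eqref{isolated}. For dropout, $B_{is}=-X_{is}\chi_J$, where $J$ is the set of copies of sample $i$ in which neuron $s$ is dropped. The masks are independent of each other and of the data, which gives Lemma~\ref{lem:poi}(a). Each singleton $J$ has probability $(1+o(1))\Delta$, and larger sets have probability $O(\Delta^2)$. Finitely many entries in a row of $X$ are asymptotically independent copies of $\sigma(g)$, so \eqref{moments} holds. In \eqref{isolated}, let $\iota$ indicate that the neuron is never dropped. It is independent of $f$ and its mean tends to $e^{-c\ell}$, so the bound holds with $\ell$ in place of $\omega$. Finally, any $\ell-1$ of the vectors $\chi_{\{j\}}$ are linearly independent, and all $\ell$ sum to zero. This gives the formula for $\rho$.
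\end{proof}

\section{Conclusion}\label{sec:concl}
For quantized random features, noise of amplitude $c/n$ can place the interpolation threshold anywhere between $1$ and $\ell$. Its position is set by the rank of a sparse random matrix, and the effect on generalization is exactly a loss of width. The analysis is limited to fixed $\ell$, finite $c$ and odd step activations. For $1<\eta\le\eta^\star(c)$, it treats the ridgeless error only by letting $\lambda_0\to0$ after $p\to\infty$. We have not determined the smallest $\ell$ for which the threshold has a corner.

\section{Appendix: Additional Technical Details}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:vec}: Quantized Gaussian Vectors}
Let $\Gamma$ be the correlation matrix of the variables $g_s=(Vg)_s$, and put $K=\norm\Gamma\le C$. The Gaussian H\"older inequality \cite[Theorem 1]{CDP} states that $\E\prod_sh_s(g_s)\le\prod_s(\E h_s(g_s)^K)^{1/K}$ for nonnegative functions $h_s$. Taking $h_s=e^{w_s\sigma}$ and using Hoeffding's lemma proves (a).

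By Schur's inequality, each entrywise power $\Gamma^{\circ j}$, $j\ge1$, has norm at most $K$. So the $j$th Hermite component of $\sum_sh_s(g_s)$ has variance at most $K$ times the sum of the variances of the $j$th components of the $h_s(g_s)$. Summing over $j$ gives
\begin{equation}\label{varsum}
\Var\sum_sh_s(g_s)\le K\sum_s\Var h_s(g_s).
\end{equation}
Summing instead with weights $2(1-\varrho^j)$ bounds the left side of (d) by $K\sum_sw_s^2\,\E(\sigma(g_s)-\sigma(g_s'))^2$. A given jump separates $g_s$ from $g_s'$ with probability $O(\sqrt{1-\varrho})$, which proves (d).

By \eqref{varsum}, normalizing the rows of $V$ changes $w^\top x$ by $o(\norm w)$ in $L^2$. We may therefore assume unit rows in (b) and (e). Since $\sigma$ is odd, $\E x_sx_t=\mu_1^2\Gamma_{st}+O(|\Gamma_{st}|^3)$ for $s\ne t$. The remainder has squared Frobenius norm $O((\log p)^3/p)$. The same expansion applies to $\E[x_s\sign(\xi^\top g)]$, and (b) follows.

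For (c), take a bounded Lipschitz function that agrees with $\sigma$ outside a set of measure $\delta$. Using it in place of $\sigma$ changes $x^\top Mx$ by at most $C\sqrt\delta\,p$ in $L^2$. By the Gaussian Poincar\'e inequality, the modified form has variance at most $C_\delta p$. Let $p\to\infty$ and then $\delta\to0$.

For (e), inequality \eqref{varsum} lets us truncate the Hermite expansion of $\sigma$. The component of degree $j\ge3$ has kernel proportional to $\sum_sw_sv_s^{\otimes j}$, where the $v_s$ are the rows of $V$. Put $W={\rm diag}(w)$. For $1\le i<j$, the $i$th contraction of this kernel with itself has squared norm
\[
\tr\big[(W\Gamma^{\circ i}W\Gamma^{\circ(j-i)})^2\big]\le K^4\norm w_4^4\to0,
\]
by H\"older's inequality for Schatten norms. Finitely many Wiener chaos variables with vanishing contractions and convergent covariances are jointly asymptotically Gaussian \cite[Theorems 5.2.7 and 6.2.3]{NP}. The variance is given by (b), and the covariance by the component of degree one. \qed

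\subsection{Proof of Lemma~\ref{lem:det}: Deterministic Equivalent}
This is the usual leave-one-out argument; see, for example, \cite{BZ}. Let $Q=(\frac1{\varepsilon n}\sum_ix_ix_i^\top+P)^{-1}$, let $Q_i$ be the same matrix without $x_i$, and put $b_i=(\varepsilon+x_i^\top Q_ix_i/n)^{-1}\le1/\varepsilon$. Then
\[
Q-Q_i=-\frac{b_i}nQ_ix_ix_i^\top Q_i,\qquad Qx_i=\varepsilon b_iQ_ix_i .
\]
For unit vectors $w,w'$, the fourth moment bound gives $\E|w^\top(Q-Q_i)w'|^2\le C/n^2$. By the Efron--Stein inequality, $\Var(w^\top Qw')\le C/n$. A singular value decomposition of $M$ extends this bound to $\frac1n\tr(MQ)$.

Put $\bar b=(\varepsilon+\frac1n\E\tr(\Sigma Q_1))^{-1}$ and $\bar Q=(\bar b\Sigma+P)^{-1}$. The variance bound and the hypothesis on quadratic forms give $\E(b_1-\bar b)^2\to0$. By the resolvent identity,
\[
\E\,w^\top(\bar Q-Q)w'=\E\big[(b_1-\bar b)(w^\top Q_1x_1)(x_1^\top\bar Qw')\big]+\bar b\,\E\big[w^\top(Q_1-Q)\Sigma\bar Qw'\big].
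\]
Both terms vanish uniformly by the Cauchy--Schwarz inequality, so $\norm{\E Q-\bar Q}\to0$. It follows that $\bar b$ also satisfies \eqref{bcond}. The left side of \eqref{bcond} has slope at least $\varepsilon$ in $b$, so $\bar b\to b$. Together with the variance bounds, this proves the lemma. \qed

\end{document}
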